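# A converse to two minimax inequalities in $G$-convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ky Fan minimax inequality and Fan's two-function minimax inequality both hold in compact $G$-convex spaces. We prove a converse for compact Hausdorff abstract convex spaces with isotone hulls. Such a space satisfies the two-function inequality with every compact space satisfying the Ky Fan inequality if and only if it is approximately $G$-convex. For compact metric locally convex convexity spaces with closed polytopes no approximation is needed, and one second space, a convexity on the Hilbert cube, suffices. The two-function inequality holds with it if and only if the given space is $G$-convex, and if and only if its nonempty closed convex sets are absolute retracts. We also construct two locally convex polyhedra which satisfy the first inequality but not the second.

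*Keywords:* $G$-convex space; Abstract convex space; Minimax inequality; Coincidence; Absolute retract

## 1. Introduction

The $G$-convex spaces of Park and Kim [1], which grew out of the work of Horvath [2], are the usual setting for minimax theory without linear structure. Balaj [3] proved two inequalities in compact spaces of this kind. The first concerns one space and descends from the Ky Fan minimax inequality [4]. The second concerns a pair of spaces and descends from Fan's two-function form [5] of the von Neumann–Sion theorem [6].

The definition of a $G$-convex space postulates the singular simplices to which Brouwer's theorem is then applied. Is this necessary, or only convenient? The first inequality does not require it: it amounts to the partial KKM principle, which also holds in some spaces that are not $G$-convex [7]. The second was extended in [8] to pairs whose product is assumed to satisfy that principle. The converse results known to us derive $G$-convexity from a selection property [9], which already asserts the existence of continuous maps on simplices.

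We show that the two inequalities, taken together, lead back to $G$-convexity. A compact space satisfies the second inequality with all compact spaces satisfying the first exactly when it is $G$-convex up to arbitrarily small errors (Theorem 2). For compact metric locally convex convexity spaces the errors disappear, and a single test space decides the question (Theorem 5). In particular, acyclic hulls cannot replace contractible ones here, as they do in most fixed point theorems. Finally, the first inequality on each of two spaces does not imply the second, even for locally convex polyhedra (Theorem 7).

We now fix the terminology. All topological spaces are Hausdorff, and $\langle D\rangle$ is the family of nonempty finite subsets of $D$. For $A\in\langle D\rangle$, $\Delta_A$ is the standard simplex of $\mathbb R^A$. Its vertices are $e_z$ ($z\in A$), its faces are $\Delta_J$ ($J\in\langle A\rangle$), and $\operatorname{supp}y=\{z:y_z>0\}$.

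An *abstract convex space* $(X,D;\Gamma)$ (see [7]) consists of a topological space $X$, a nonempty set $D$ and nonempty sets $\Gamma(A)\subset X$, $A\in\langle D\rangle$, called hulls. We always assume that $\Gamma$ is isotone: $J\subset A$ implies $\Gamma(J)\subset\Gamma(A)$. The space is *$G$-convex* if for each $A\in\langle D\rangle$ there is a continuous $\Phi:\Delta_A\to X$ with $\Phi(\Delta_J)\subset\Gamma(J)$ for all $J\in\langle A\rangle$.

Let $Z$ be a set, $t:X\times Z\to\mathbb R$ and $s:D\times Z\to\mathbb R$. Following [3], we call $t$ *$s$-quasiconvex* in the variable $x$ if
$$t(x,\zeta)\le\max_{z\in A}s(z,\zeta)\qquad(A\in\langle D\rangle,\ x\in\Gamma(A),\ \zeta\in Z),$$
and *$s$-quasiconcave* if $-t$ is $(-s)$-quasiconvex. We regard the two inequalities as properties of compact abstract convex spaces $(X,D;\Gamma)$ and $(Y,E;\Lambda)$.

**(I)** If $t:X\times X\to\mathbb R$ is $s$-quasiconvex in the second variable and $s:X\times D\to\mathbb R$ is upper semicontinuous in the first, then
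$$\inf_{x\in X}t(x,x)\le\sup_{x\in X}\inf_{z\in D}s(x,z).$$

**(II)** Let $t_1\le t_2$ be real functions on $X\times Y$, with $t_1$ $s_1$-quasiconcave in $x$ and $t_2$ $s_2$-quasiconvex in $y$. If $s_1:D\times Y\to\mathbb R$ is lower semicontinuous in $y$ and $s_2:X\times E\to\mathbb R$ is upper semicontinuous in $x$, then
$$\inf_{y\in Y}\sup_{z\in D}s_1(z,y)\le\sup_{x\in X}\inf_{w\in E}s_2(x,w).$$

**Remark 1.** Isotonicity is only a normalization. Replacing $\Gamma(A)$ by $\bigcup_{J\in\langle A\rangle}\Gamma(J)$ changes neither (I) nor (II), and it preserves $G$-convexity.

We call $(X,D;\Gamma)$ *approximately $G$-convex* if for every $A\in\langle D\rangle$, every continuous map $h$ from $X$ to some $\mathbb R^d$ and every $\varepsilon>0$ there is a continuous $\Phi:\Delta_A\to\mathbb R^d$ such that
$$\operatorname{dist}\big(\Phi(y),\,h(\Gamma(\operatorname{supp}y))\big)<\varepsilon\qquad(y\in\Delta_A).\tag{1}$$
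Every $G$-convex space has this property.

**Remark 2.** If $X$ is a compact subset of $\ell_2$, it is equivalent to require, for all $A$ and $\varepsilon$, a continuous $\Phi:\Delta_A\to\ell_2$ which maps each $\Delta_J$ into the $\varepsilon$-neighborhood of $\Gamma(J)$. In one direction take for $h$ an orthogonal projection of finite rank that is close to the identity on $X$. In the other, extend $h$ continuously to $\ell_2$. If $X$ is also an absolute neighborhood retract (ANR), a neighborhood retraction shows that the property says exactly this: for every $\varepsilon>0$, the $\varepsilon$-neighborhoods of the hulls in $X$ form a $G$-convex structure.

A *convexity space* $(X;\Gamma)$ (compare [10]) is an abstract convex space with $D=X$ in which every $\Gamma(A)$ is closed, contains $A$, and is convex. Here a set $C$ is *convex* if $\Gamma(J)\subset C$ for all $J\in\langle C\rangle$. The hulls are then called *polytopes*. A compact metric convexity space is *locally convex* if for each $\varepsilon>0$ there is $\delta>0$ such that $\operatorname{diam}A<\delta$ implies $\operatorname{diam}\Gamma(A)<\varepsilon$. This does not depend on the metric, it holds whenever each point has a base of convex neighborhoods, and it forces $\Gamma(\{x\})=\{x\}$.

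## 2. Main results

A *labelling* of $X$ by a set $E$ is a map $S:X\to\langle E\rangle$ such that the sets $S^-(w)=\{x:w\in S(x)\}$ are open and only finitely many of them are nonempty. Thus it is a finite open cover of $X$ indexed by elements of $E$. If $X$ is compact and $B$ is the set of labels used, there is a *subordinate partition of unity*, that is, a continuous $\varphi:X\to\Delta_B$ with $\operatorname{supp}\varphi(x)\subset S(x)$.

The following reformulation is of a standard type; see [7,11].

**Lemma 1.** *Let $(X,D;\Gamma)$ and $(Y,E;\Lambda)$ be compact abstract convex spaces.*

(a) *$X$ satisfies* (I) *if and only if for every labelling $S$ of $X$ by $D$ there is $x$ with $x\in\Gamma(S(x))$.*

(b) *The pair satisfies* (II) *if and only if any labellings $S$ of $Y$ by $D$ and $T$ of $X$ by $E$ have a coincidence, that is, a pair $(x,y)$ with $x\in\Gamma(S(y))$ and $y\in\Lambda(T(x))$.*

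**Proof.** (b) Suppose that the inequality in (II) fails, and let $\lambda$ lie strictly between its two sides. The open sets $\{s_1(z,\cdot)>\lambda\}$ cover $Y$, and the open sets $\{s_2(\cdot,w)<\lambda\}$ cover $X$. Finite subcovers define $S$ and $T$. They have no coincidence, since one would give $t_1(x,y)>\lambda>t_2(x,y)$.

Conversely, let $S$ and $T$ have no coincidence. Let $s_1$, $t_1$, $1-s_2$ and $1-t_2$ be the indicator functions of the relations $z\in S(y)$, $x\in\Gamma(S(y))$, $w\in T(x)$ and $y\in\Lambda(T(x))$, respectively. All hypotheses of (II) hold, and its conclusion reads $1\le0$.

(a) If $\lambda>\sup_x\inf_z s(x,z)$, finitely many of the sets $\{s(\cdot,z)<\lambda\}$ define a labelling $S$, and $x\in\Gamma(S(x))$ gives $t(x,x)<\lambda$. For the converse, let $1-s(x,z)$ and $1-t(x,u)$ be the indicator functions of $z\in S(x)$ and $u\in\Gamma(S(x))$. $\square$

**Remark 3.** (a) By Lemma 1, (II) is symmetric in the two spaces. On passing to complements, (I) becomes the partial KKM principle.

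(b) The proof only needs the interiors of the level sets to form covers. Hence (I) and (II) are equivalent to the three- and six-function statements with transfer semicontinuity in [3, Theorems 3 and 4].

(c) In convexity spaces the indicator functions above also work with $s_i=t_i$. A failure of (II) is then a failure of Fan's inequality in its original form, with just two functions.

**Theorem 2.** *Let $(X,D;\Gamma)$ be a compact abstract convex space.*

(a) *$X$ is approximately $G$-convex if and only if it satisfies* (II) *with every compact abstract convex space that satisfies* (I).

(b) *$X$ satisfies* (I) *if and only if it satisfies* (II) *with every simplex, taken with its usual convexity.*

**Proof.** (a) Let $X$ be approximately $G$-convex and let the compact space $(Y,E;\Lambda)$ satisfy (I). Consider labellings $S$ of $Y$ and $T$ of $X$, with finite label sets $A\subset D$ and $B\subset E$. Choose subordinate partitions of unity $\varphi:Y\to\Delta_A$ and $h:X\to\Delta_B\subset\mathbb R^B$. Take $\Phi$ as in (1) for $\varepsilon=1/(2|B|)$, and put
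$$R(y)=\{w\in B:\Phi(\varphi(y))_w>\varepsilon\}.$$
For each $y$ there is $x_y\in\Gamma(S(y))$ with $|\Phi(\varphi(y))-h(x_y)|<\varepsilon$. Some coordinate of $h(x_y)$ is at least $2\varepsilon$, so
$$\emptyset\ne R(y)\subset\operatorname{supp}h(x_y)\subset T(x_y).$$
Thus $R$ is a labelling of $Y$ by $E$. By Lemma 1 some $y$ lies in $\Lambda(R(y))\subset\Lambda(T(x_y))$, and $(x_y,y)$ is a coincidence.

Conversely, suppose that for some $A$, $h$ and $\varepsilon$ no map $\Phi$ satisfies (1). Choose a finite set $E\subset\mathbb R^d$ such that
$$T(x)=\{w\in E:|w-h(x)|<\varepsilon\}$$
is nonempty for all $x$. Put $Y=\Delta_A$ and, for $B\in\langle E\rangle$,
$$\Lambda(B)=\{y\in\Delta_A:\text{there is no }x\in\Gamma(\operatorname{supp}y)\text{ with }B\subset T(x)\}.\tag{2}$$
Then $\Lambda$ is isotone, and each $\Lambda(B)$ is a union of closed faces of $\Delta_A$.

Suppose that a labelling $R$ of $Y$ by $E$ has $y\notin\Lambda(R(y))$ for all $y$. Let $\rho$ be a subordinate partition of unity and put $\Phi(y)=\sum_w\rho_w(y)w$. For each $y$ there is $x\in\Gamma(\operatorname{supp}y)$ such that $R(y)$ lies in the open $\varepsilon$-ball about $h(x)$. This ball contains $\Phi(y)$, so $\Phi$ satisfies (1), a contradiction.

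Applied to constant labellings, this shows that the sets $\Lambda(B)$ are nonempty. Applied to all labellings, it shows that $(Y,E;\Lambda)$ satisfies (I). But by (2) the labellings $S(y)=\operatorname{supp}y$ and $T$ have no coincidence, so (II) fails.

(b) Necessity follows from (a), applied to the simplex. For sufficiency, let $R$ be a labelling of $X$ with label set $A\subset D$. Take $Y=\Delta_A$, $S(y)=\operatorname{supp}y$ and $T(x)=\{e_z:z\in R(x)\}$. A coincidence satisfies $\operatorname{supp}y\subset R(x)$, and hence $x\in\Gamma(R(x))$. $\square$

The first half of this proof adapts the familiar argument by selection and composition. The converse half locates $G$-convexity among all possible settings for the results of [3]. Call a class of compact abstract convex spaces a *minimax class* if each member satisfies (I) and any two members, equal or not, satisfy (II).

**Corollary 3.** *A minimax class remains one when compact approximately $G$-convex spaces are added to it. Conversely, let $(X,D;\Gamma)$ be compact and not approximately $G$-convex, and let three of the sets $\Gamma(\{z\})$ have pairwise disjoint closures. Then there is a minimax class, containing all compact $G$-convex spaces, to which $X$ cannot be added.*

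**Proof.** Simplices satisfy (I) by Brouwer's theorem. By Theorem 2(a) and (b), so does every compact approximately $G$-convex space. The first assertion now follows from Theorem 2(a).

For the second it suffices to arrange that the space $Y$ in (2) satisfies (II) with itself. Let $z_1,z_2,z_3$ be the three given indices. Add them to $A$, and add to $h$ a coordinate equal to $2i\varepsilon$ on $\Gamma(\{z_i\})$. There is still no $\Phi$ satisfying (1). Now each $\Lambda(B)$ omits at most one of the vertices $v_i=e_{z_i}$. Given labellings $S,T$ of $Y$ by $E$, at most three of the nine pairs $(i,j)$ have $v_i\notin\Lambda(S(v_j))$, and at most three have $v_j\notin\Lambda(T(v_i))$. Any remaining pair gives a coincidence. $\square$

The hulls in (2) are indexed by an auxiliary set. To reach the converse with a convexity space as the second space, we need a topological lemma. Below, cohomology is Čech cohomology, with integer coefficients unless others are shown, and $H_c^*$ denotes compact supports; see [12]. A *domain* is a compact connected $d$-dimensional piecewise linear submanifold, with boundary, of some $\mathbb R^d$, $d\ge1$.

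**Lemma 4.** *Let $C$ be a compact connected metric space, $M\subset\mathbb R^d$ a domain with interior $N$, and $h:C\to N$ a continuous map. Let $\delta>0$ be such that the closed $\delta$-balls about the points of $h(C)$ lie in $N$, and put*
$$V=\{(z,x)\in M\times C:|z-h(x)|\ge\delta\}.\tag{3}$$
*Suppose that some null-homotopic $\gamma:V\to M$ satisfies $\gamma(z,x)\ne z$ throughout $V$. Then $h$ lifts to the universal cover of $N$, and $h^*:H^j(N)\to H^j(C)$ is zero for all $j>0$.*

**Proof.** After a small push along a collar of $\partial M$, we may assume that $\gamma$ and its null-homotopy take values in $N$. Let $p:\tilde N\to N$ be either the universal covering or the identity. Orient $\tilde N$ by means of $p$, and let $\mu$ be the positive generator of $H^d_c(\tilde N)$. Put
$$Z=\tilde N\times C,\qquad F=\{(\tilde z,x)\in Z:(p\tilde z,x)\in V\},\qquad O=Z\setminus F.$$

Suppose that two maps $u,v$ from a locally compact metrizable space to $\tilde N$ agree only on a compact set. Then the Thom class of the diagonal of $\tilde N\times\tilde N$ pulls back to a class $c(u,v)\in H_c^d$ of that space. This class commutes with restriction to closed subsets, vanishes if $u$ and $v$ never agree, and is invariant under homotopies whose total coincidence set is compact. If $u:Z\to\tilde N$ is the projection and $b$ is a constant map, then $c(u,b)=\pm\mu\times1$.

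The null-homotopy of $\gamma$ lifts to a homotopy from a constant $b$ to a lift $\tilde\gamma:V\to\tilde N$, with compact image $L$. On $F$, the map $v(\tilde z,x)=\tilde\gamma(p\tilde z,x)$ never agrees with $u$. During its homotopy to $b$, all coincidences with $u$ lie in the compact set $L\times C$. Hence $\mu\times1$ restricts to zero on $F$. By exactness of $H^d_c(O)\to H^d_c(Z)\to H^d_c(F)$,
$$\mu\times1\ \text{ is the image of a class }k\in H^d_c(O).\tag{4}$$

Let $\tilde C=\{(\tilde z,x)\in Z:p\tilde z=h(x)\}$, a covering space of $C$. Lifting the segment from $p\tilde z$ to $h(x)$ identifies $O$ with the product of $\tilde C$ and an open $d$-ball. Thus $H^d_c(O)\cong H^0_c(\tilde C)$, and we may regard $k$ as a locally constant function $\tilde C\to\mathbb Z$ with compact support. Restrict (4) to $\tilde N\times\{x\}$. The ball about a point $c$ of the fibre $\tilde C_x$ contributes $k(c)\mu$, so
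$$\sum_{c\in\tilde C_x}k(c)=1\qquad(x\in C).\tag{5}$$

First let $p$ be the universal covering, with deck group $\pi$. For $c\in\tilde C$ define $k_c:\pi\to\mathbb Z$ by $k_c(g)=k(gc)$. This function has finite support and depends on $c$ in a locally constant way, because $k$ has compact support. If $k_{g'c}=k_c$, then $k_c$ is constant on the left cosets of the cyclic group generated by $g'$. By (5) this group is finite and its order divides $1$. So distinct points of a fibre give distinct functions.

The set $\{k_c:c\in\tilde C_x\}$ consists of the right translates of any one of its members. It is therefore locally constant in $x$, and hence independent of $x$. Fix a member $\kappa$. Assigning to $x$ the unique $c\in\tilde C_x$ with $k_c=\kappa$ gives a continuous section of $\tilde C$, that is, a lift of $h$.

Now let $p$ be the identity, and let $\alpha\in H^j(N)$ with $j>0$. On $O$ the maps $(z,x)\mapsto z$ and $(z,x)\mapsto h(x)$ are homotopic in $N$ along segments. Hence $\alpha\times1-1\times h^*\alpha$ vanishes on $O$, and by (4) its product with $\mu\times1$ is zero. Since $\alpha\cup\mu\in H_c^{d+j}(N)=0$, we obtain $\mu\times h^*\alpha=0$. The map $\beta\mapsto\mu\times\beta$ is injective, because its composition with extension by zero is the suspension isomorphism $H^j(C)\to H_c^{d+j}(\mathbb R^d\times C)$. Thus $h^*\alpha=0$. $\square$

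**Theorem 5.** *There is a convexity space $(Q;\Lambda)$, with $Q$ the Hilbert cube, which satisfies* (I) *and has the following property. For every compact metric locally convex convexity space $(X;\Gamma)$ these conditions are equivalent:*

(a) *$X$ is $G$-convex;*

(b) *$X$ satisfies* (II) *with every compact abstract convex space that satisfies* (I);

(c) *$X$ satisfies* (II) *with $(Q;\Lambda)$;*

(d) *every nonempty closed convex subset of $X$ is an absolute retract.*

**Proof.** *Step 1: the space $(Q;\Lambda)$.* Let $Q_0=[0,1]^{\mathbb N}$. A *test* is a continuous map $f:V\to M$, from a nonempty compact $V\subset Q_0$ to a domain $M$, which agrees at some point with each null-homotopic map $V\to M$. There are at most continuum many tests. We may therefore place the sets $V$ of different tests in different slices $Q_0\times\{\tau\}$ of $Q=Q_0\times[0,1]$. For $B\in\langle Q\rangle$ put
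$$\Lambda(B)=f^{-1}(\operatorname{co}f(B))$$
if $B$ lies in the set $V$ of a test $f:V\to M$ and the Euclidean convex hull $\operatorname{co}f(B)$ lies in $M$. Otherwise put $\Lambda(B)=Q$. These sets are closed and convex and contain $B$, so $(Q;\Lambda)$ is a convexity space.

Suppose that a labelling $R$ of $Q$ has $y\notin\Lambda(R(y))$ for all $y$. Then each $R(y)$ falls under the first case, for a unique test. This test depends on $y$ in a locally constant way, so it is the same test $f:V\to M$ for all $y$. A subordinate partition of unity $\rho$ gives a map $\gamma=\sum_w\rho_wf(w)$ from $Q$ to $M$. Since $Q$ is contractible, $\gamma|_V$ is null-homotopic. Hence $f(y)=\gamma(y)\in\operatorname{co}f(R(y))$ for some $y\in V$, that is, $y\in\Lambda(R(y))$. This contradiction proves (I).

Now (a) $\Rightarrow$ (b) by Theorem 2, and (b) $\Rightarrow$ (c) by Step 1. Under (d) the polytopes are contractible, and the maps required in (a) are built by induction on the faces of $\Delta_A$, as in [2]. It remains to prove (c) $\Rightarrow$ (d). Assume (c), embed $X$ in $\ell_2$, and let $C$ be a nonempty closed convex subset of $X$.

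*Step 2: $C$ is connected.* The identity of a segment is a test. So $Q$ has distinct points $y_1,y_2$ with $\Lambda(\{y_i\})=\{y_i\}$. Suppose that $C$ is the disjoint union of closed sets $C_1\ni a_1$ and $C_2\ni a_2$. Label $X\setminus C_2$ by $y_1$ and $X\setminus C_1$ by $y_2$. Label $Q\setminus\{y_2\}$ by $a_2$ and $Q\setminus\{y_1\}$ by $a_1$. A coincidence $(x,y)$ has $x\in C$. If $x\in C_1$, then $y=y_1$ and hence $x=a_2$, which is impossible. The case $x\in C_2$ is symmetric. This contradicts (c).

*Step 3: every map $h$ from $C$ to a compact connected polyhedron $P$ lifts to the universal cover of $P$ and is zero on cohomology of positive degree.* We may assume that $h$ is not constant. Embed $P$ in some $\mathbb R^d$ and let $M$ be a regular neighborhood of it. The inclusion $P\subset\operatorname{int}M$ is a homotopy equivalence. Choose $\delta$ as in Lemma 4 with $2\delta\le\operatorname{diam}h(C)$, and define $V$ by (3). Let $f:V\to M$ and $g:V\to C$ be the projections. By the choice of $\delta$, the map $f$ is onto.

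Embed $V$ in $Q_0$. By Lemma 4 it suffices to show that $f$ is not a test. Suppose that it is, and regard $V$ as a subset of $Q$.

For $a\in C$ choose $y_a\in V$ with $f(y_a)=h(a)$, and give the label $y_a$ to the open set
$$(X\setminus C)\cup\{x\in C:|h(x)-h(a)|<\delta/2\}.$$
A finite subcover defines a labelling $T$ of $X$. By the definition of $\Lambda$,
$$\Lambda(T(x))\subset\{y\in V:|f(y)-h(x)|<\delta/2\}\qquad(x\in C).$$
Next give the label $a\in C$ to the open set
$$(Q\setminus V)\cup\{y\in V:|g(y)-a|<\eta\}.$$
A finite subcover defines a labelling $S$ of $Q$, with $\Gamma(S(y))\subset C$ for all $y$. If $\eta$ is small, local convexity and the uniform continuity of $h$ give
$$\Gamma(S(y))\subset\{x\in C:|h(x)-h(g(y))|<\delta/2\}\qquad(y\in V).$$
By (c) there is a coincidence $(x,y)$. Then $x\in C$, hence $y\in V$, and $|f(y)-h(g(y))|<\delta$. This contradicts (3).

*Step 4: $X$ is approximately $G$-convex.* Every Čech class of $C$ is induced by a map to a compact connected polyhedron. By Step 3, $H^j(C)=0$ for $j>0$. The universal coefficient theorem for compact spaces then gives $H^j(C;\Pi)=0$ for $j>0$ and every abelian group $\Pi$.

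Let $C_\varepsilon$ be the open $\varepsilon$-neighborhood of $C$ in $\ell_2$. It is an ANR, so the inclusion $C\to C_\varepsilon$ factors up to homotopy through a compact connected polyhedron. By Step 3 it then factors through a simply connected CW complex. Suppose that it factors through an $n$-connected complex $P_n$, where $n\ge1$, and put $\Pi=\pi_{n+1}(P_n)$. The homotopy fibre of the canonical map $P_n\to K(\Pi,n+1)$ is $(n+1)$-connected. The map $C\to P_n$ lifts to it, since $H^{n+1}(C;\Pi)=0$. Thus the inclusion factors up to homotopy through an $n$-connected CW complex for every $n$.

The image of $C$ in this complex lies in a finite subcomplex, which is an ANR. Hence the factorization and its homotopy extend to some $C_{\varepsilon'}$. Consequently every map $S^k\to C_{\varepsilon'}$ with $k\le n$ is null-homotopic in $C_\varepsilon$.

Now let $A\in\langle X\rangle$ have $n+1$ elements, and apply this to the finitely many polytopes $\Gamma(J)$, $J\in\langle A\rangle$. We obtain $0<\varepsilon_0\le\dots\le\varepsilon_n=\varepsilon$ such that every map $S^{k-1}\to\Gamma(J)_{\varepsilon_{k-1}}$ is null-homotopic in $\Gamma(J)_{\varepsilon_k}$. Starting from $\Phi(e_a)=a$, extend $\Phi$ so that each $k$-dimensional face $\Delta_J$ is mapped into $\Gamma(J)_{\varepsilon_k}$. By Remark 2, $X$ is approximately $G$-convex.

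*Step 5: $C$ is an absolute retract.* Let $K$ be the ordinary closed convex hull of $X$ in $\ell_2$, a compact absolute retract. We retract $K$ onto $C$ by Michael's method of successive approximation [13]. Choose $0<\delta_n\le2^{-n}$ such that $\operatorname{diam}J<2\delta_n$ implies $\operatorname{diam}\Gamma(J)<2^{-n}$. We construct continuous maps $r_n:K\to\ell_2$, $n\ge1$, with
$$\operatorname{dist}(r_n(q),C)<\delta_n\quad(q\in K),\qquad|r_n(q)-q|<\delta_n\quad(q\in C),\tag{6}$$
and $|r_{n+1}-r_n|\le3\cdot2^{-n}$. Their limit is the required retraction.

Given $r_n$, choose $0<\eta<\delta_{n+1}/3$ such that $\operatorname{diam}J<2\eta$ implies $\operatorname{diam}\Gamma(J)<\delta_{n+1}/3$. By (6) the open sets
$$\{q\in K:|r_n(q)-a|<\delta_n\}\cap\{q\in K:q\notin C\text{ or }|q-a|<\eta\},\qquad a\in C,$$
cover $K$. (To obtain $r_1$, omit the first set of this intersection.) Take a finite subcover indexed by $A\subset C$, with a subordinate partition of unity $\varphi$. Take $\Phi:\Delta_A\to\ell_2$ as in Remark 2 with accuracy $\delta_{n+1}/3$, and put $r_{n+1}=\Phi\circ\varphi$.

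Let $q\in K$ and $J=\operatorname{supp}\varphi(q)$. Then $r_{n+1}(q)$ is within $\delta_{n+1}/3$ of $\Gamma(J)\subset C$. The set $J$ lies within $\delta_n$ of $r_n(q)$, so
$$|r_{n+1}(q)-r_n(q)|<\delta_{n+1}/3+2^{-n}+\delta_n\le3\cdot2^{-n}.$$
If $q\in C$, then $J$ lies within $\eta$ of $q$, so $|r_{n+1}(q)-q|<2\delta_{n+1}/3+\eta<\delta_{n+1}$. This completes the induction. $\square$

That contractible hulls and local convexity lead to absolute retracts goes back to Horvath [2]. In Theorem 5 contractibility is not assumed, but deduced from a minimax inequality. Our tests are a variant of the universal maps of Holsztyński [14], and the passage to the universal cover in Lemma 4 is borrowed from Nielsen coincidence theory.

**Remark 4.** Local convexity of $X$ cannot be omitted from Theorem 5. On the closed topologist's sine curve $X$, put $\Gamma(\{x\})=\{x\}$ and $\Gamma(A)=X$ for $|A|\ge2$. This space is approximately $G$-convex, being the intersection of a decreasing sequence of plane discs. It is not $G$-convex, since it is not path connected.

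The space $(Q;\Lambda)$ is not itself locally convex. We finish by showing that (II) can fail even when both spaces are locally convex polyhedra satisfying (I).

**Lemma 6.** *Let $W$ be a subcomplex of a finite simplicial complex $P$. Then $P$ carries a locally convex convexity in which $W$ is convex and every polytope other than $P$ and $W$ is contractible. It satisfies* (I) *in each of the following cases:*

(i) *$W=P$ and $P$ has the fixed point property;*

(ii) *$P$ and $W$ are acyclic over $\mathbb Q$.*

**Proof.** Number the vertices $1,\dots,n$. By radial projection, realize $P$ as the set of $x\in[0,1]^n$ such that $\max_ix_i=1$ and $\operatorname{supp}x$ is a simplex of $P$. Use the maximum metric. For $A\in\langle P\rangle$ let $P_A=W$ if $A\subset W$, and $P_A=P$ otherwise. Let $B_A=\prod_i[l_i,u_i]$ be the smallest box containing $A$. Put $\Gamma(A)=P_A\cap B_A$ if $\operatorname{diam}A\le1/2$, and $\Gamma(A)=P_A$ otherwise. This is a locally convex convexity in which $W$ is convex.

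Let $\operatorname{diam}A\le1/2$. In $P_A\cap B_A$ the coordinates with $l_i=0$ are at most $1/2$, so they can be shrunk to zero within this set. What remains is star-shaped about the point whose other coordinates are the $u_i$. Hence $\Gamma(A)$ is contractible.

Suppose that a labelling $S$ has $x\notin\Gamma(S(x))$ for all $x$. In case (i), $\Gamma(J)$ is then contractible whenever $J$ lies in some $S(x)$. On the union of the corresponding faces $\Delta_J$ we can build a map $\Phi$ with $\Phi(\Delta_J)\subset\Gamma(J)$. Its composition with a subordinate partition of unity has a fixed point $x$, and $x\in\Gamma(S(x))$, a contradiction.

In case (ii), choose closed sets $F_a\subset S^-(a)$ covering $P$. The map $x\mapsto\Gamma(\{a:x\in F_a\})$ is upper semicontinuous and has compact $\mathbb Q$-acyclic values. By the Eilenberg–Montgomery theorem [15], such a self-map of a compact $\mathbb Q$-acyclic ANR has a fixed point. This is again a contradiction. $\square$

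In particular, let $P=W$ be an acyclic polyhedron that is not simply connected, such as the Poincaré homology sphere with an open ball removed. All its polytopes are acyclic over $\mathbb Z$, and it satisfies (I). By Theorem 5, it does not satisfy (II) with $(Q;\Lambda)$.

**Theorem 7.** *There are compact polyhedra $X$ and $Y$ with locally convex convexities such that each satisfies* (I) *but the pair does not satisfy* (II).

**Proof.** Let $Y=S^3\cup e^5$ be the suspension of the complex projective plane. It has the fixed point property, by a classical argument (see [16]). Indeed, $Sq^2:H^3(Y;\mathbb Z/2)\to H^5(Y;\mathbb Z/2)$ is an isomorphism. So the degrees $m_3,m_5$ of a self-map in dimensions $3$ and $5$ have the same parity, and its Lefschetz number $1-m_3-m_5$ is odd. Give $Y$ the convexity of Lemma 6(i), with hulls now denoted by $\Lambda$.

In a fine triangulation of $Y$ choose a closed $5$-simplex $\sigma$ disjoint from $S^3$. Then $Y_0=Y\setminus\operatorname{int}\sigma$ retracts onto $S^3$. Let $W\supset\partial\sigma$ be the simplicial mapping cone of a map $S^4\to\partial\sigma$ of degree $2$. It is $\mathbb Q$-acyclic. Since $\pi_4(S^3)=\mathbb Z/2$, the retraction extends to $X_0=Y_0\cup_{\partial\sigma}W$.

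Let $X$ be the cone over $X_0$, with the convexity $\Gamma$ given by Lemma 6(ii) for the subcomplex $W$. The retraction extends further to a map $r:U\to S^3$ on a compact neighborhood $U$ of $X_0$ in $X$. Write $d_X,d_Y$ for the maximum metrics, and $w\mapsto-w$ for the antipodal map of $S^3$.

Let $0<\eta\le1/4$ be so small that $U$ contains the $\eta$-neighborhood of $X_0$. Give the label $w\in S^3$ to the open set
$$(X\setminus U)\cup\{x\in U:d_Y(-r(x),w)<\eta\}.$$
A finite subcover defines a labelling $T$ such that $\Lambda(T(x))$ lies within $\eta$ of $-r(x)$ for $x\in U$.

On $Y$, give the label $a\in Y\setminus\sigma$ to $\{y\in Y\setminus\sigma:d_X(y,a)<\eta\}$, and the label $a\in\partial\sigma$ to $\operatorname{int}\sigma\cup\{y\in Y_0:d_X(y,a)<\eta\}$. A finite subcover defines a labelling $S$. For $y\in\sigma$ we have $\Gamma(S(y))\subset W$, and for $y\in Y_0$ the set $\Gamma(S(y))$ lies within $\eta$ of $y$. In either case $\Gamma(S(y))\subset U$.

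If (II) held, there would be a coincidence $(x_\eta,y_\eta)$ for every small $\eta$. Along a sequence $\eta\to0$ these converge to some $(x,y)\in U\times Y$, and $y=-r(x)\in S^3$. Hence eventually $y_\eta\notin\sigma$, which gives $x=y$. Then $y=-r(y)=-y$, which is absurd. $\square$

Give $X\times Y$ the product hulls used in [3,8]. For small $\eta$, the labelling $(x,y)\mapsto S(y)\times T(x)$ violates the condition of Lemma 1(a). So the partial KKM principle is not preserved by products of locally convex polyhedra. Analogous failures are known for universal maps [14] and for the fixed point property [16]. Theorem 7 shows more: the minimax inequality itself can fail, so the assumption on the product in [8] cannot be replaced by the same assumption on the factors.
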